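# Sliding-Seeking Control with a One-Bit Safety Sensor: Convex Tracking with Finitely Many Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies model-free tracking of the minimizer of a time-varying, continuously differentiable, strictly convex cost over a fixed, unknown convex set with nonempty interior in $\mathbb R^n$. Galarza-Jimenez, Poveda and Dall'Anese proved semi-global practical tracking from real-valued measurements of one smooth constraint. We obtain this guarantee with a sampled controller whose noise-free constraint sensor reports *only whether the input is feasible*. After a finite initialization, violations are arbitrarily shallow and finite in number over the infinite horizon.

For smooth, strongly convex costs with drift rate $\rho$ and a safe start, accuracy $\nu$ costs $O(n\log(n/\nu)+n\rho t/\nu)$ unsafe samples up to time $t$. In fixed dimension it costs $O(\nu^{1-n})$ in total. For small $\nu$, each of these three terms is necessary for deterministic controllers. Our best count uses exponentially many safe samples. For static problems in high dimension, we determine the trade-off between samples and violations up to logarithmic factors.

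**Keywords:** Constrained Optimization, Zeroth-Order Methods, Binary Sensing, Lower Bounds

## 1. Introduction

We consider a system whose input must follow the solution of a time-varying convex program without a model of the cost or of the constraints. Often the distance to an operating limit cannot be measured. A limit switch or a failed experiment reports only that the limit has been crossed. Some violations are then unavoidable, and it is natural to ask how many.

Galarza-Jimenez et al. (2022) introduced sliding-seeking control, which switches between estimated gradients of the cost and of a constraint function. Their Theorem 3 establishes semi-global practical tracking for $C^2$ data and sufficiently slow drift; see also Poveda and Teel (2025). That scheme needs the values of the constraint, and it chatters along the boundary. Later designs use projections (Chen et al., 2023), safety filters (Williams et al., 2023, 2025), barriers (Wang et al., 2026), or multi-point feedback (Hutchinson and Alizadeh, 2024). These also require known or real-valued constraints.

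Binary feedback appears in learning with crash constraints (Marco et al., 2021), and Sabato et al. (2013) studied classification when only negative answers are charged. Static convex optimization from membership queries is classical (Grötschel et al., 1988). The randomized method of Lee et al. (2018) uses $\tilde O(n^2)$ queries, which gives the best earlier bound we know on unsafe queries for general convex sets. Near-quadratic lower bounds on the *total* number of queries are known for related oracles (Basu et al., 2025; Kerger, 2026).

In this paper, we recover the tracking estimate of Galarza-Jimenez et al. (2022) from the switching bit alone, with cost measurements taken only at feasible points. The feasible set may be nonsmooth, and only finitely many violations occur. For smooth, strongly convex costs and a safe start, the count is nearly linear in $n$, and we prove matching lower bounds for deterministic controllers at small $\nu$. The price is a more elaborate algorithm, with memory and fast sampling. It builds on the center-of-gravity method (Levin, 1965; Newman, 1965) and the height function of Lee et al. (2018). Its nested scales are reminiscent of lexicographic differentiation (Nesterov, 2005).

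Sections 2 and 3 give the preliminaries and the problem. Section 4 states the algorithm and the results. Section 5 proves the upper bounds, Section 6 proves the lower bounds through three examples, and Section 7 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|z|_{\mathcal A}$ for the distance to $\mathcal A$, $\mathbb B$ for the closed unit ball, and $e_i$ for the coordinate vectors. Sums and differences of sets are Minkowski operations. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

We use four classical facts. Here $K\subset\mathbb R^n$ is a convex body and $g$ is a standard Gaussian vector.

- **(F1)** A closed half-space whose interior misses the centroid of $K$ contains at most a fraction $\varkappa:=1-1/e$ of its volume (Grünbaum, 1960).
- **(F2)** $\operatorname{vol}(K-K)\le4^n\operatorname{vol}K$ (Rogers and Shephard, 1957).
- **(F3)** $\mathbb E\sup_{x\in K}\langle x,g\rangle\ge(\operatorname{vol}K/\operatorname{vol}\mathbb B)^{1/n}\,\mathbb E|g|$ (Urysohn's inequality), and $\mathbb E|g|\ge\sqrt{n-1}$.
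- **(F4)** If $f$ is 1-Lipschitz, then $\mathbb P(f(g)\le\mathbb Ef(g)-s)\le e^{-s^2/2}$ for $s\ge0$.

For (F3) and (F4), see Artstein-Avidan et al. (2015).

## 3. Problem Formulation

Let $n\ge2$; a scalar problem is covered by adding a dummy coordinate with quadratic cost. The goal is to track $z^*(t):=h(\theta(t))$, where

$$h(\theta):=\arg\min_{z\in\mathcal A}\phi(z,\theta),\qquad \dot\theta=\rho\Psi(\theta),\quad\theta\in\Theta. \tag{1}$$

**Assumption 1** *The functions $\phi$ and $\nabla_z\phi$ are continuous. For each $\theta\in\Theta$, $\phi(\cdot,\theta)$ is strictly convex and attains its minimum on $\mathcal A$.*

**Assumption 2** *The set $\mathcal A$ is closed and convex, with nonempty interior.*

**Assumption 3** *The map $\Psi$ is Lipschitz, and $\Theta$ is compact and forward invariant.*

The input $z$ is held constant over sampling periods of length $\tau$. A sample with $z\in\mathcal A$ is *safe* and returns $\phi(z,\theta)$. Any other sample returns only an *alarm*.

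Define the optimality gap and its modulus by

$$\Delta(z,\theta):=\phi(z,\theta)-\phi(h(\theta),\theta),\qquad \gamma(s):=\sup\{|z-h(\theta)|:z\in\mathcal A,\ \theta\in\Theta,\ \Delta(z,\theta)\le s\}.$$

**Lemma 1** *Under Assumptions 1–3, $h$ is continuous, $\gamma$ is finite, and $\gamma(s)\to0$ as $s\to0^+$.*

*Proof.* Fix $r>0$. On the compact set $\{z\in\mathcal A:|z-h(\theta)|=r\}$, we have $\phi(z,\theta')>\phi(h(\theta),\theta')$ for $\theta'=\theta$, hence for all nearby $\theta'$. Convexity then gives $|h(\theta')-h(\theta)|<r$, so $h$ is continuous.

By compactness, $\Delta\ge m_r>0$ on these sets, uniformly in $\theta$. Convexity yields $\gamma(s)\le\max\{r,rs/m_r\}$. ∎

## 4. Algorithm and Main Result

The parameters are positive numbers $R,\varepsilon,T,a,\sigma,\tau$ and a *dither dimension* $k\in\{1,\dots,n-1\}$. The epoch length $T$ is a multiple of $\tau$, or infinite. Given the initial point $z_0$, set

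$$\mathcal D:=z_0+R\mathbb B,\quad\bar a:=2\sqrt n\,a,\quad\Lambda:=12R/a,\quad M:=\lceil6\sqrt n\Lambda^2\rceil,\quad W:=\lceil3R/\sigma\rceil.$$

**Cycles.** The *cycle* $(x,s)$ applies the inputs $x+su$ for $u\in\{\pm e_1,\dots,\pm e_n\}$. If all are safe, their readings $y_u$ define

$$\xi_\phi:=\frac1{2s}\sum_uy_uu,\qquad\ell(z):=\frac1{2n}\sum_uy_u+\langle\xi_\phi,z-x\rangle. \tag{2}$$

**Normal search.** This routine receives a safe point $p$ and an unsafe point $q$. Put $v:=(q-p)/|q-p|$ and $q_0:=q$. Split an orthonormal basis of $v^\perp$ into $B:=\lceil(n-1)/k\rceil$ blocks of size at most $k$. Let $\sigma_j:=\sigma M^{-2j}$ and $\eta_j:=M\sigma_j/(2\Lambda)$.

Stage $j=1,\dots,B$ runs through the rounds $l=-2M^2,\dots,0$. Round $l$ applies

$$q_{j-1}+\eta_j\iota+\sigma_j(l-|\iota|^2)v \tag{3}$$

for every combination $\iota$ of the vectors in block $j$ with integer coefficients in $[-M,M]$. The stage stops at its first alarm. Call that input $q_j$ and its index $\iota^j$. The output $\xi_c$ is the unit vector in the direction $v+(4\Lambda/M)\sum_j\iota^j$.

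**Initialization.** Run the cycles $(x,\bar a)$ for $x\in z_0+(a/\sqrt n)\mathbb Z^n$, in order of distance from $z_0$, until one is safe. Let $\hat z$ be its center, and set $\mathcal P=\mathcal X=\mathcal D$. This takes place at the start of the first epoch.

**Epochs.** On each interval $[jT,(j+1)T)$, the controller proceeds as follows.

1. Run the cycle $(\hat z,\bar a)$. Set $F:=\ell$ and $b:=\ell(\hat z)$.
2. While $\min_{\mathcal X}F<b-\varepsilon$, perform a *slide*. Let $m$ be the centroid of $\mathcal S:=\{z\in\mathcal X:F(z)\le b\}$. Run the cycles
$$(1-\lambda)(\hat z,a)+\lambda(m,\bar a),\qquad\lambda=0,1/W,\dots,1,$$
until one of these events occurs:
   - **(a)** An alarm occurs at an input $q$ with dither direction $u$. Run the normal search with $p=\hat z+au$. Intersect both $\mathcal P$ and $\mathcal X$ with $\{z:\langle\xi_c,z-q\rangle\le-2\bar a\}$.
   - **(b)** A safe cycle has $\ell(m)\ge b$. Set $F:=\max\{F,\ell\}$.
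   - **(c)** The last cycle is safe and has $\ell(m)<b$. Set $F:=\max\{F,\ell\}$, $\hat z:=m$ and $b:=\ell(m)$.
3. With $\mathcal L:=\{z\in\mathcal X:F(z)\le b+4\varepsilon\}$, set $\mathcal X:=(4\mathcal L-3\mathcal L)\cap\mathcal P$. Hold $z=\hat z$ until the epoch ends.

Each slide thus ends with a cut from either the constraint or the cost. Constraint cuts are kept forever in $\mathcal P$, and Step 3 makes room for the drift.

**Theorem 2** *Suppose Assumptions 1–3 hold. There is $\beta\in\mathcal{KL}$ with the following property. For every $k$, $\rho\ge0$ and $\delta>\nu>0$, there are $R,\varepsilon,T,a$ such that, for every $\sigma\in(0,a/(16n)]$, every sufficiently small admissible $\tau$, and every initial condition with $|z_0-z^*(0)|\le\delta$:*

*(i) The applied input satisfies*
$$|z(t)-z^*(t)|\le\beta(|z_0-z^*(0)|,t)+\nu\quad\text{for all }t\ge0,$$
*and $|z(t)-z^*(t)|\le\nu$ for $t\ge1$.*

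*(ii) The initialization terminates, and it causes no alarm if $z_0+\bar a\mathbb B\subset\mathcal A$. Afterwards, $|z(t)|_{\mathcal A}\le4n\sigma$.*

*(iii) The number $N(t)$ of alarms between the end of the initialization and time $t$ satisfies*
$$N(t)\le(B+1)\min\Big\{3n\ln\frac Ra+11n\Big(1+\frac tT\Big),\ \ 2n\Big(\frac{27R}a\Big)^{\frac{n-1}2}\Big\}. \tag{4}$$

*If $\rho=0$, one can take $T=\infty$.*

Item (i) is the estimate of Galarza-Jimenez et al. (2022, Theorem 3), under weaker regularity and weaker sensing. Large $\rho$ is handled by faster sampling. The bound (4) involves neither $\sigma$ nor $\tau$, so the depth and total duration of these violations can be reduced at will. The next result makes the tuning explicit.

**Corollary 3** *In addition, let $\phi(\cdot,\theta)$ be $\mu$-strongly convex, $z_0+r\mathbb B\subset\mathcal A$, and $h(\Theta)\subset z_0+R\mathbb B$, with $r\le R$. On $z_0+2R\mathbb B$, suppose that $\nabla_z\phi$ is bounded by $G$ and $G$-Lipschitz in $z$, and that $\phi$ and $\nabla_z\phi$ are $G\rho$-Lipschitz in time.*

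*There is $C=C(\mu,G,r,R)$ such that the following holds whenever $\nu\le1$ and $(1+\rho)\tau\le(\nu/n)^{Ck}$. A tuning that depends only on these constants and on $n,k,\nu,\rho,\tau$ achieves (i) and (ii). The error stays at most $\nu$ after at most $(n/\nu)^{Ck}$ samples, and the total number of alarms satisfies*

$$N(t)\le\frac{Cn}k\min\Big\{n\log\frac n\nu+\frac{n\rho t}\nu,\ \Big(\frac{C\sqrt n}\nu\Big)^{n-1}\Big\}. \tag{5}$$

For the converse, let $\mathcal C_\rho$ be the class of problems with cost $|z-\zeta(t)|^2$ and a closed convex set $\mathcal A\supset z_0+\frac12\mathbb B$, where $|z_0|\le2$. The signal $\zeta$ is smooth and periodic, with $|\zeta|\le2$ and $|\dot\zeta|\le\rho$. It is a function of the state of a harmonic oscillator, so Corollary 3 applies with $(\mu,G,r,R)=(2,24,\frac12,4)$.

**Theorem 4** *Let $\nu\le1/(100n)$. Consider any deterministic controller with any sampling period. It may know $\zeta$ in advance.*

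*(i) Suppose its error is at most $\nu$ throughout $[t_0,t]$ for every problem in $\mathcal C_\rho$. Then its worst-case number of alarms in $[0,t]$ is at least*
$$(n-1)\Big\lfloor\log_{32}\frac1{3n\nu}\Big\rfloor.$$

*(ii) Under the same hypothesis, for each $d\in\{1,\dots,n-1\}$, that number is also at least*
$$\frac{3d}4\Big\lfloor\min\Big\{\frac{\rho(t-t_0)}{256\nu},\ (16\nu)^{d-n}\Big\}\Big\rfloor.$$

*(iii) Let $n$ exceed a universal constant. Suppose that, for every problem in $\mathcal C_0$, the first $Q\ge1$ samples contain at most $N$ alarms and the next input is within $\nu$ of $z^*$. Then $N\log_2(Q+1)\ge n^2/2000$.*

To compare the bounds, take $t_0=1$, $t\ge2$, $\nu\le1/(100n^2)$ and $k=n-1$. With $d=\lceil n/2\rceil$, the minimax number of alarms on $\mathcal C_\rho$ has order

$$n\log(1/\nu)+n\rho t/\nu,$$

with universal constants, as long as $\rho t/\nu\le(16\nu)^{-\lfloor n/2\rfloor}$. For fixed $n$, the choice $d=1$ gives the order $\log(1/\nu)+\min\{\rho t/\nu,\nu^{1-n}\}$ at every such horizon $t\ge2$.

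**Remark 5** For static problems, Corollary 3 gives $N\log Q=O(n^2\log^2(n/\nu))$ for every $k$. This matches Theorem 4(iii) up to logarithmic factors. The choice $k=1$ uses polynomially many samples. When $1/\nu$ is polynomial in $n$, no deterministic controller combines polynomially many samples with a nearly linear number of alarms.

**Remark 6** The results assume exact readings and exact inputs, and the steps in (3) are very fine when $B$ is large. We count samples and alarms, not the work needed to compute centroids. From an infeasible start, the initialization is a blind search, and its alarms are not included in (4).

## 5. Analysis

We first fix the tuning. We then analyze the constraint cuts, count the slides, and bound the tracking error.

### 5.1. Tuning and Initialization

Choose $R$ so that, for every admissible $z_0$, the ball $\mathcal D$ contains $h(\Theta)$ and a fixed ball $z^\circ+r\mathbb B\subset\mathcal A$. Let $G$ and $\varpi$ be a bound and a modulus of continuity for $\nabla_z\phi$ on the balls $z_0+2R\mathbb B$, uniformly in $z_0$ and $\theta$.

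By Lemma 1 and uniform continuity, we can choose $\varepsilon$ and then $T$ so that

$$\gamma(27\varepsilon)\le\nu/2,\qquad\Delta(z,\theta(t'))\le2\Delta(z,\theta(t))+\varepsilon \tag{6}$$

for all $z\in\mathcal A\cap\mathcal D$ and $|t-t'|\le T$. Next, choose $a$ so that

$$4\bar a\le r,\qquad d_0:=\frac{8R\bar a}r\le\min\Big\{\frac\varepsilon G,\frac\nu4\Big\},\qquad G\bar a+2R\sqrt n\,\varpi(\bar a)\le\frac\varepsilon2. \tag{7}$$

Let $\mathcal A':=\{z\in\mathcal D:z+3\bar a\mathbb B\subset\mathcal A\}$, a convex set, and let $y_\theta:=h(\theta)+(4\bar a/r)(z^\circ-h(\theta))$. By convexity, the ball $y_\theta+4\bar a\mathbb B$ lies in $\mathcal A\cap\mathcal D$, within distance $d_0$ of $h(\theta)$. Hence

$$y_\theta+a\mathbb B\subset\{z\in\mathcal A':\Delta(z,\theta)\le\varepsilon\}. \tag{8}$$

This ball contains a point of the initialization lattice. The initialization therefore ends after a bounded number of cycles, at a point $\hat z\in\mathcal D$ with

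$$|\hat z-z_0|\le e_0+d_0,\qquad e_0:=|z_0-z^*(0)|. \tag{9}$$

From then on, $\hat z\in\mathcal D$ is always the center of a safe cycle of radius $\bar a$. Taking the convex hull of that cycle gives $\hat z+2a\mathbb B\subset\mathcal A$.

A slide uses at most $2n(W+1)+n(2M^2+1)(2M+1)^k$ samples. Let $Q$ bound the samples needed for the initialization, Step 1, and $J^*:=\lfloor1+3n\ln(5R/a)\rfloor$ slides. Take $\tau$ so small that $Q\tau\le\min\{1,T\}$ and that, over any time $Q\tau$, the cost on $z_0+2R\mathbb B$ changes by at most $\frac\varepsilon2(1+2R\sqrt n/a)^{-1}$.

In epoch $j$, write $f:=\phi(\cdot,\theta(jT))$ and $\Delta_j:=\Delta(\cdot,\theta(jT))$. By (2), (7) and the choice of $\tau$, each safe cycle $(x,s)$ among the first $Q$ samples of the epoch satisfies

$$|\ell(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le\varepsilon\qquad\text{for all }z\in\mathcal D. \tag{10}$$

### 5.2. Normal Vectors from Alarms

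In event (a), we have $p+a\mathbb B\subset\mathcal A$. The alarm $q$ lies on the segment from $p$ to $p':=m+\bar au$, whose length is at most $3R$. The preceding sample on that segment was safe and is within $\sigma$ of $q$.

**Lemma 7** *The normal search causes exactly $B$ alarms and stays within $3n\sigma$ of $q$. There are a boundary point $q^\circ$ of $\mathcal A$ and an outward unit normal $w$ at $q^\circ$ such that $|q^\circ-q|\le a/4$ and $|\xi_c-w|\le a/(12R)$.*

*Proof.* The points (3) are within $\sigma_{j-1}(\sqrt k/(2\Lambda)+2+k)\le2n\sigma_{j-1}$ of $q_{j-1}$. Summing over the stages gives the distance bound $3n\sigma$.

For $y\in v^\perp$ with $|y|\le a$, let $H(y):=\sup\{s:q+y+sv\in\mathcal A\}$. This function is concave, with $H\ge-3R$ and $-\sigma\le H(0)<0$. Concavity gives $H\le3R$, so $H$ is $\Lambda$-Lipschitz on $|y|\le a/2$. For $s\ge-a$, the point $q+y+sv$ is safe exactly when $s\le H(y)$.

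Write $q_j=q+y_j+s_jv$ with $y_j\perp v$. We show by induction that

$$s_j-\sigma_j\le H(y_j)<s_j. \tag{11}$$

This holds for $j=0$. At stage $j$, put

$$\tilde H(\iota):=\frac{H(y_{j-1}+\eta_j\iota)-s_{j-1}}{\sigma_j},\qquad\Gamma(\iota):=\tilde H(\iota)+|\iota|^2.$$

Then $\tilde H$ is $M/2$-Lipschitz and $-M^2\le\tilde H(0)<0$. The input (3) is unsafe exactly when $l>\Gamma(\iota)$. Since $\Gamma\ge-17M^2/16$, the first round is safe. Since $\Gamma(0)<0$, an alarm occurs by round $0$. If the first alarm is in round $l$, then

$$\Gamma(\iota^j)<l\le\Gamma(\iota)+1\quad\text{for every grid point }\iota. \tag{12}$$

Taking $\iota=\iota^j$ proves (11). Taking $\iota=0$ gives $|\iota^j|^2-M|\iota^j|/2<1$, so $|\iota^j|\le M-1$. For each basis vector $u$ of block $j$, the points $\iota^j\pm u$ are therefore in the grid, and (12) yields

$$\tilde H(\iota^j\pm u)-\tilde H(\iota^j)\ge\mp2\langle\iota^j,u\rangle-2.$$

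The later stages move little: $|y_B-y_j|\le(M-1)\sum_{i>j}\eta_i\le\eta_j/M$. Moving the base point from $y_j$ to $y_B$ thus changes the left-hand side by at most $1$. Consequently, every supergradient $g$ of $H$ at $y_B$ satisfies

$$\Big|\frac M{2\Lambda}\langle g,u\rangle+2\langle\iota^j,u\rangle\Big|\le3.$$

This holds for all blocks with the same $g$. Hence $|g+(4\Lambda/M)\sum_j\iota^j|\le6\Lambda\sqrt n/M\le1/\Lambda$.

The vector $v-g$ is an outward normal at $q^\circ:=q+y_B+H(y_B)v$, and $|q^\circ-q|\le4n\sigma\le a/4$. Let $w$ be its normalization. Normalization is 1-Lipschitz on vectors of norm at least one, which finishes the proof. ∎

### 5.3. Finitely Many Constraint Cuts

**Lemma 8** *Each half-space added in event (a) contains $\mathcal A'$ and excludes $m$. Event (a) occurs at most $2n(27R/a)^{(n-1)/2}$ times in total.*

*Proof.* Let $\psi(z):=\langle w,z-q^\circ\rangle$, so that $\psi\le0$ on $\mathcal A$. Lemma 7 gives

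$$|\langle\xi_c,z-q\rangle-\psi(z)|\le a/2\qquad\text{for }z\in\mathcal D. \tag{13}$$

On $\mathcal A'$ we have $\psi\le-3\bar a$, so the half-space contains $\mathcal A'$.

Since $\psi(p)\le-a$ and $\psi(q)\ge-a/4$, the function $\psi$ increases along the segment from $p$ to $p'$. Thus $\psi(m)\ge\psi(p')-\bar a\ge-a/4-\bar a$. By (13), $m$ is excluded.

For the count, we adapt the packing argument of Dudley (1974). Consider a later event (a), and mark its data with tildes. We have $\psi(\tilde p)\le-a$. Since $\tilde m\in\mathcal P$, (13) gives $\psi(\tilde p')\le-\bar a+a/2\le-a$. Hence $\psi(\tilde q)\le-a$ and $\psi(\tilde q^\circ)\le-3a/4$. Together with $\langle\tilde w,q^\circ-\tilde q^\circ\rangle\le0$, this gives

$$\langle w-\tilde w,\ q^\circ-\tilde q^\circ\rangle\ge3a/4.$$

Because $|x+y|^2\ge4\langle x,y\rangle$, the points $q^\circ+Rw$ of distinct events are at least $\sqrt{3Ra}$ apart.

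These points lie on the boundary of the convex body $(\mathcal A\cap(z_0+2R\mathbb B))+R\mathbb B$. Move each along its outward normal $w$ to the sphere of radius $3R$ about $z_0$. Distances do not decrease, because projection onto the body is nonexpansive. After rescaling, we obtain an $s$-separated subset of the unit sphere, with $s=\sqrt{a/(3R)}$. Comparing disjoint balls of radius $s/2$ with a spherical shell bounds its size by $2n(1+2/s)^{n-1}\le2n(3/s)^{n-1}$. ∎

### 5.4. Volume Analysis

Let $\mathcal X_j$ be the set $\mathcal X$ at the start of epoch $j$. Let $J_j$ be the number of slides in that epoch, and put $\mathcal E_j:=\{z\in\mathcal A':\Delta_j(z)\le2\varepsilon\}$.

**Lemma 9** *For every $j$, we have $\mathcal E_j\subset\mathcal X_j$ and $J_j\le J^*$. Step 2 ends with $\Delta_j(\hat z)\le4\varepsilon$, and*

$$\operatorname{vol}\mathcal X_{j+1}\le80^n\varkappa^{J_j-1}\operatorname{vol}\mathcal X_j. \tag{14}$$

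*Proof.* The inclusion is clear for $j=0$. Assume it for $j$, and let $y:=y_{\theta(jT)}$. Throughout the epoch, define $\mathcal L$ as in Step 3 from the current $\mathcal X,F,b$.

While (10) applies, $F\le f+\varepsilon$ on $\mathcal D$ and $|b-f(\hat z)|\le\varepsilon$. Lemma 8 preserves $\mathcal E_j\subset\mathcal X$. On $\mathcal E_j$ we have $F\le f(\hat z)+3\varepsilon\le b+4\varepsilon$. With (8), this gives

$$y+a\mathbb B\subset\mathcal E_j\subset\mathcal L.$$

When a slide starts, some $z_1\in\mathcal X$ has $F(z_1)<b-\varepsilon$. Then $(4z_1+\mathcal L)/5\subset\mathcal S$, so

$$a^n\operatorname{vol}\mathbb B\le\operatorname{vol}\mathcal L\le5^n\operatorname{vol}\mathcal S. \tag{15}$$

Both $\mathcal S$ and $\mathcal L$ only shrink during Step 2. Event (a) removes the centroid of $\mathcal S$. After events (b) and (c), we have $\ell(m)\ge b$. In that case, either $\xi_\phi=0$ and the loop ends, or the new $\mathcal S$ lies in the half-space $\{\langle\xi_\phi,z-m\rangle\le0\}$.

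By (F1), at the start of slide $i$ we have $\operatorname{vol}\mathcal S\le\varkappa^{i-1}\operatorname{vol}\mathcal X_j$. Since $1/\ln(1/\varkappa)<2.2$, (15) prevents slide $J^*+1$ from starting. In particular, (10) applies to all of Step 2.

At termination,
$$f(\hat z)\le b+\varepsilon\le F(y)+2\varepsilon\le f(y)+3\varepsilon,$$
so $\Delta_j(\hat z)\le4\varepsilon$.

The set $4\mathcal L-3\mathcal L$ lies in a translate of $4(\mathcal L-\mathcal L)$. By (F2), its volume is at most $16^n\operatorname{vol}\mathcal L$. Applying (15) at the start of the last slide proves (14). If there is no slide, use $\mathcal L\subset\mathcal X_j$ instead.

Finally, let $z\in\mathcal E_{j+1}$. By (6), $\Delta_j(z)\le5\varepsilon$, so $z':=(z+3y)/4\in\mathcal E_j$. Thus $z=4z'-3y\in4\mathcal L-3\mathcal L$. Since $\mathcal A'\subset\mathcal P$, we conclude that $z\in\mathcal X_{j+1}$. ∎

### 5.5. Proof of Theorem 2

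*Alarms.* Multiply (14) over the first $K$ epochs, and use that $\mathcal X_K$ contains a ball of radius $a$. This gives

$$\sum_{j<K}J_j\le2.2\,n\ln(R/a)+K(1+2.2\,n\ln80)\le3n\ln(R/a)+11nK.$$

If $T=\infty$, the same bound with $K=1$ follows from $J_0\le J^*$. A slide causes $B+1$ alarms in event (a), and none otherwise. Taking $K=\lfloor t/T\rfloor+1$ and using Lemma 8 proves (iii). Item (ii) follows from Section 5.1, Lemma 7 and $|q|_{\mathcal A}\le\sigma$.

*Tracking.* Let $\hat z_j$ be the value of $\hat z$ in Step 1 of epoch $j$. During that epoch, $b\le f(\hat z_j)+\varepsilon$.

Suppose a slide continues past a cycle centered at $x$. Then $x\in\mathcal A\cap\mathcal D$, $\ell(m)<b$, and $\ell(\hat z)\le b+2\varepsilon$. As $x$ lies between $\hat z$ and $m$,

$$f(x)\le\ell(x)+\varepsilon\le b+3\varepsilon\le f(\hat z_j)+4\varepsilon.$$

Every value of $\hat z$ in the epoch satisfies the same final bound. After the initialization, every input is within $\sigma+\bar a+a/4\le2\bar a$ of one of these points. By (6),

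$$|z(t)-z^*(t)|\le\gamma\big(2\Delta_j(\hat z_j)+9\varepsilon\big)+2\bar a. \tag{16}$$

For $j\ge1$, Lemma 9 and (6) give $\Delta_j(\hat z_j)\le9\varepsilon$, so (16) is at most $\nu$. In Step 3 of epoch $0$, the error is at most $\gamma(9\varepsilon)$. Thus the error is at most $\nu$ from time $Q\tau\le1$ on.

It remains to bound the transient. During the initialization, (6) and (9) bound the error by

$$2e_0+d_0+\bar a+\gamma(\varepsilon)\le2e_0+\nu.$$

Let $\bar\Delta(s):=\sup\{\Delta(z,\theta):|z-h(\theta)|\le s,\ \theta\in\Theta\}$. By (7) and (9), $\Delta_0(\hat z_0)\le\bar\Delta(2e_0)+\varepsilon$. For $j=0$, the bound (16) is therefore at most $\gamma(4\bar\Delta(2e_0))+\gamma(22\varepsilon)+2\bar a$.

The function $s\mapsto2s+\gamma(4\bar\Delta(2s))$ is finite and nondecreasing, and it tends to zero as $s\to0^+$. It is thus bounded by some $\alpha\in\mathcal K$. Item (i) follows with $\beta(s,t):=\alpha(s)e^{1-t}$. ∎

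### 5.6. Proof of Corollary 3

Strong convexity gives $\gamma(s)\le\sqrt{2s/\mu}$, so we take $\varepsilon=\mu\nu^2/216$. Let $\Delta$ and $\Delta'$ be the gaps at a point of $\mathcal A\cap\mathcal D$ at two times at most $T$ apart. The difference of the two costs is $G\rho T$-Lipschitz on $\mathcal D$. Hence

$$\Delta'\le\Delta+G\rho T\sqrt{2\Delta'/\mu}\le\Delta+\tfrac12\Delta'+(G\rho T)^2/\mu.$$

Thus (6) holds for $T\le T_0:=\mu\nu/(21G\rho)$. Take a multiple $T$ of $\tau$ in $[T_0/2,T_0]$, or $T=\infty$ if $\rho=0$.

Condition (7) holds with $a=c\nu^2/n$ for a small $c=c(\mu,G,r,R)$. The initialization is then a single safe cycle. With $\sigma=a/(16n)$, both $W$ and $M$ are polynomial in $n/\nu$, so $Q\le(n/\nu)^{C'k}$. The requirements on $\tau$ follow from $(1+\rho)\tau\le(\nu/n)^{Ck}$ for $C$ large enough. Since $B+1\le3n/k$, (4) yields (5). ∎

## 6. Worst-Case Examples

Three examples prove the three parts of Theorem 4. The first two use a resisting oracle in the manner of Nemirovski and Yudin (1983), arranged so that safe samples reveal nothing.

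In both, $\mathcal A$ is indexed by finitely many signs, which an adversary fixes gradually. If an input is safe for every completion of the fixed signs, it is declared safe. Otherwise, we will show that fixing *at most one* more sign makes it unsafe for every completion. The adversary does so and raises an alarm.

At time $t$, all completions have produced the same inputs. Their optimizers must therefore be within $2\nu$ of one another throughout $[t_0,t]$. The number of alarms is at least the number of fixed signs.

**Example 1 (acquisition).** Let $L:=\lfloor\log_{32}(1/(3n\nu))\rfloor$, $w:=8^{-L}/n$ and $w_l:=4^{-l}w$. For signs $\omega_{i,l}$ with $i<n$ and $1\le l\le L$, define

$$c_{i,l}:=\sum_{j\le l}\omega_{i,j}w_j,\qquad I_{i,l}:=[c_{i,l}-w_l/3,\ c_{i,l}+w_l/3].$$

These intervals are nested in $l$. Take $\zeta=-e_n$, $z_0=2e_n$ and

$$\mathcal A:=\{(x,s)\in\mathbb R^{n-1}\times\mathbb R:\ s\ge2^{-l}|x_i|_{I_{i,l}}\ \text{for all }i,l\}.$$

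For each $i$, signs are fixed in increasing order of $l$. Suppose $l$ of them are fixed, and $(x,s)$ violates constraint $(i,j)$ for some completion. If $j\le l$, it does so for all completions.

If $j>l$, choose $\omega_{i,l+1}$ to move the interval away from $x_i$. Then
$$|x_i|_{I_{i,l+1}}=|x_i-c_{i,l}|+\tfrac23w_{l+1},$$
which is the larger of the two possible distances. Every interval of level $j\ge l+2$ that was possible before this choice is within $|x_i-c_{i,l}|+\frac43w_{l+1}$ of $x_i$, and it carries at most half the weight. So constraint $(i,l+1)$ is now violated, as required.

The point $((c_{i,L})_i,0)$ is feasible, with cost at most $1+nw^2/9$. The optimizer $(x^*,s^*)$ therefore has $s^*\le nw^2/18$, which gives $|x_i^*|_{I_{i,L}}\le w_L/18$.

Flipping $\omega_{i,L}$ produces an interval at distance $4w_L/3$ from $I_{i,L}$. It thus moves the optimizer by more than $w_L=32^{-L}/n\ge3\nu$. All $(n-1)L$ signs must consequently be fixed, which proves Theorem 4(i). ∎

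**Example 2 (drift).** Let $K$ be the integer part in Theorem 4(ii), and assume $K\ge1$. Take a maximal $16\nu$-separated subset of the unit sphere of a subspace $E$ of dimension $n-d+1$.

This set is a $16\nu$-net. Projecting it onto an equatorial ball and comparing volumes shows that it has at least $(16\nu)^{d-n}$ points. Joining points at distance at most $32\nu$ gives a connected graph. Choose a subtree with vertices $v_1,\dots,v_K$.

A closed walk around the subtree gives a polygon through all the points $2v_j$, of length at most $128\nu K$. Let $\zeta$ traverse it smoothly, stopping at the corners, with speed at most $\rho$ and period at most $256\nu K/\rho\le t-t_0$.

For $i<d$, let the vectors $u_{j,i}$ form an orthonormal basis of $E^\perp$ that does not depend on $j$. Let $u_{j,d}\in E$ be a unit vector orthogonal to $v_j$. Put $w:=2\nu/\sqrt d$, $g_i:=2dw$ for $i<d$, and $g_d:=2w$. Take $z_0=0$ and

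$$\mathcal A:=\{z:\langle v_j,z\rangle+g_i|\langle u_{j,i},z\rangle-w\omega_{j,i}|\le1\ \text{for all }j\le K,\ i\le d\}.$$

This set contains $\frac12\mathbb B$. Each constraint involves one sign, so the adversary is well defined.

We claim that $z_j:=v_j+w\sum_i\omega_{j,i}u_{j,i}$ is the optimizer when $\zeta=2v_j$. It satisfies the constraints with index $j$ with equality. For $j'\ne j$, put $\eta:=|v_j-v_{j'}|\ge16\nu$. At $z_j$, the left-hand side of any constraint with index $j'$ is at most

$$1-\tfrac12\eta^2+w\eta+\max\{4dw^2,\ 2w(\eta+2w)\}\le1-\tfrac12\eta^2+6\nu\eta+16\nu^2\le1.$$

So $z_j$ is feasible. For every $z\in\mathcal A$, the constraints with index $j$ give

$$\langle2v_j-z_j,\ z-z_j\rangle\le-(1-\langle v_j,z\rangle)\Big(1-\sum_i\frac w{g_i}\Big)\le0,$$

which proves the claim.

If more than $d/4$ signs with index $j$ remained free, flipping them would move $z_j$ by more than $2w\sqrt{d/4}=2\nu$. Hence at least $3dK/4$ signs are fixed, which proves Theorem 4(ii). ∎

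**Example 3 (samples versus alarms).** Let $d:=\lfloor(n-1)/2\rfloor$ and $\kappa:=\lfloor d/100\rfloor$. Write $z=(x,y,s)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, with $s=z_n$, and leave any spare coordinate unconstrained. Take $\zeta=-e_n$ and $z_0=2e_n$. For $r$ in the unit ball of $\mathbb R^d$, define

$$H_i(r):=\{z:s\ge x_i+\langle r,y\rangle\}.$$

Any intersection $\mathcal A$ of such half-spaces is a cone containing $z_0+\mathbb B$. Its optimizer satisfies

$$|z^*|=\max\{-s:z\in\mathcal A,\ |z|\le1\}. \tag{17}$$

Suppose that $N\log_2(Q+1)\le d^2/400$. We construct two cones with the same readings and distant optimizers.

Draw $r_1,\dots,r_d$ independently and uniformly from the ball, and let $\mathcal A=\bigcap_iH_i(r_i)$. By Markov's inequality, $|d^{-1}\sum_ir_i|^2\le2/d$ with probability at least $1/2$. In that case, averaging the constraints and using (17) gives $|z^*|\le\sqrt{3/d}$.

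There are at most $(Q+1)^N$ alarm patterns. So there is an event $\mathcal F$ of probability at least $\frac12(Q+1)^{-N}$ on which this bound holds and the pattern is fixed. The pattern determines the set $S$ of safe inputs, the set $U$ of unsafe inputs, and the next input.

For $q\in U$, let $R_{i,q}$ be the convex set of vectors $r$ in the ball with $S\subset H_i(r)$ and $q\notin H_i(r)$. Call it *small* if its probability is below $2^{-d}$. Let $I$ be the set of indices $i$ for which $r_i$ lies in some small $R_{i,q}$. For large $d$,

$$\mathbb P(|I|\ge\kappa)\le2^d(N2^{-d})^\kappa<\mathbb P(\mathcal F).$$

Fix an outcome in $\mathcal F$ with $|I|<\kappa$. This is the first cone.

For each $q\in U$, choose $i=i(q)$ with $q\notin H_i(r_i)$, so that $r_i\in R_{i,q}$. If $i\notin I$, then $R_{i,q}$ is not small. Let $g$ be the projection of a standard Gaussian vector onto $\{r_j:j\in I\}^\perp$. For such $q$, (F3) gives

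$$\mathbb E\sup_{r\in R_{i,q}}\langle r,-g\rangle\ge\tfrac12\sqrt{d-1}-\sqrt\kappa\ge0.3\sqrt d.$$

By (F4), all these suprema exceed $0.2\sqrt d$, except with probability at most $Ne^{-d/200}$. Also, $|g|\le2\sqrt d$ with probability at least $3/4$. Since $N\le d^2/400$, both events occur together for large $d$.

Fix such a $g$, and put $y_0:=g/(2\sqrt d)$. For every $q$ with $i(q)\notin I$, there is then $r'_q\in R_{i(q),q}$ with $\langle r'_q,y_0\rangle\le-1/10\le-\kappa^{-1/2}$.

The second cone is the intersection of the half-spaces $H_i(r_i)$ for $i\in I$ and $H_{i(q)}(r'_q)$ for $i(q)\notin I$. It contains $S$ and misses $U$, so it produces the same readings. It also contains the point $(-\kappa^{-1/2}\mathbf 1_I,\ y_0,\ -\kappa^{-1/2})$, whose norm is at most $\sqrt3$. By (17), its optimizer has norm at least $(3\kappa)^{-1/2}>5/\sqrt d$.

The two optimizers are more than $3/\sqrt d>2\nu$ apart, a contradiction. Hence $N\log_2(Q+1)>d^2/400\ge n^2/2000$ for large $n$, which proves Theorem 4(iii). ∎

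## 7. Conclusions

A noise-free feasibility bit and cost readings at safe points suffice for semi-global practical tracking of a continuously differentiable, strictly convex cost over a fixed convex set with nonempty interior. Only finitely many violations occur. For smooth, strongly convex costs, a safe start and small tolerances, we determined their order for deterministic controllers in the regimes stated after Theorem 4. Noisy sensors, moving feasible sets, and lower bounds for randomized controllers are not treated here.
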